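# Fundamental Limits of Utility Change Point Detection: Sharp Rates in the Revealed Preference Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a change in an agent's utility function can be detected from $T$ random probes, and how accurately the change point can be located. There are $m$ goods. The utility functions before and after the change are unknown and are only assumed to be locally non-satiated. The size of a change is the mean distance between the two demands. First, without noise, the detection threshold has order $T^{-2/(m+1)}$, and Afriat's test attains it. Second, in Gaussian noise, the threshold has order
$$T^{-\frac{3m+5}{2(m+2)(m+3)}}.$$
This is polynomially larger than the threshold of an observer who knows the pre-change demand. In both cases we also find the optimal localization error. The upper and lower bounds match up to constants. Finally, a linear perturbation of the utility is detectable at size $T^{-1/4}$ for every $m$, and this order is optimal in noise for $m\ge6$.

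## I. Introduction

When an agent's choices change, the cause may be a new budget or a new preference. Revealed preference separates the two without a parametric model. The data are probes $p_t\in\mathbb R^m_+$, budgets $I_t$ and responses $x_t\in\mathbb R^m_+$, for $t=1,\dots,T$.

**Definition I.1.** An agent maximizes a locally non-satiated utility function $u$ if its responses satisfy
$$x_t\in\operatorname{argmax}\{u(x):x\ge0,\ p_t\cdot x\le I_t\}.\tag{1}$$

By Afriat's theorem [2], [3], such a $u$ exists exactly when the data satisfy the Generalized Axiom of Revealed Preference (GARP). Tests that allow measurement error appear in [4], [5].

The power of these tests is less well understood. Bronars [6] measured it against random choices, and Blundell, Browning and Crawford [7] chose budgets to increase it. Building on [8], Gauthier, Malhotra and Troccoli Moretti [9] give sufficient sample sizes when demand has a known Lipschitz constant. Crawford and Tian [10] show that GARP loses its empirical content as $m$ grows with $T$ fixed.

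### A. The Problem: Limits of Utility Change Point Detection

Aprem and Krishnamurthy [1] introduced change point detection into this framework. In their model a utility $v(x)$ becomes $v(x)+\alpha\cdot x$ at an unknown time. They characterize the consistent datasets, propose a procedure for noisy responses, and compare it by simulation with a CUSUM algorithm that knows both utilities. Their work leaves three basic questions. Which changes are detectable by any method? How accurately can they be located? What is the cost of not knowing the utility?

We answer these questions for arbitrary changes of utility. Existing minimax results on nonparametric change points [11] and two-sample testing [12] assume smoothness, whereas the demand of a utility maximizer can be discontinuous and can oscillate arbitrarily fast in the budget. The answer is also of a different kind. For Hölder densities, one-sample and two-sample tests have the same rate [12]. Here the two rates differ by a power of $T$.

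Several tools are borrowed. The lower bounds use Ingster's mixture method [13] and Prouhet's identity [18]. Learning a test function on held-out data is standard in two-sample testing [14]. Our treatment of level sets is inspired by kinetic formulations [15] and chord integrals [17], and inequality (6) has the form introduced by Hajłasz [16].

Sec. II gives the model and solves the deterministic case. Sec. III contains the main result, on detection in noise. Sec. IV treats the linear model of [1]. The longer proofs are in the Appendix.

## II. Utility Change Point Detection (Deterministic Case)

### A. System Model

Let $m\ge2$ and $d=m-1$, and take the last good as numeraire. A probe is $p(r)=(r,1)$, and a probe and budget are recorded as $z=(r,I)\in Z=[1,2]^m$.

A *demand* is a Borel map $x:Z\to\mathbb R^m_+$ that satisfies (1) at every $z$ for some locally non-satiated $u$. Write $\zeta_-$ for the first $d$ coordinates of a vector $\zeta$, and put $g=x_-$. Local non-satiation gives
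$$u(\zeta)\ge u(x(z))\ \Longrightarrow\ p(r)\cdot\zeta\ge I.\tag{2}$$
In particular $x_m=I-r\cdot g$ and $\|g\|\le2$.

The observer sees $(z_t,y_t)$ for $t\le T$, where
$$y_t=\begin{cases}x^0(z_t)+\sigma w_t,&t<\tau,\\ x^1(z_t)+\sigma w_t,&t\ge\tau.\end{cases}\tag{3}$$
The demands $x^0,x^1$ and the change point $\tau\in(T/4,3T/4]$ are unknown. The $z_t$ are i.i.d. from an unknown law $\mu$ on $Z$ with density in $[1/B,B]$. The $w_t$ are i.i.d. standard Gaussian vectors, independent of the probes.

Put $\|f\|_1=\int\|f\|\,d\mu$. The *size* of the change is $\|x^1-x^0\|_1$. It is comparable to $\|D\|_1$, where $D=g^1-g^0$.

**Definition II.1.** The *detection threshold* $\Delta_T$ is the infimum of those $\Delta$ for which some test errs with probability at most $1/8$, both whenever $x^0=x^1$ and whenever the size is at least $\Delta$. The *localization error* $L_T(\Delta)$ is the least positive integer $k$ for which some estimator has $\mathbb P(|\hat\tau-\tau|\ge k)\le1/8$ whenever the size is at least $\Delta$.

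Positive constants $c,C$, and those implicit in $\asymp$, depend only on $m,B,\sigma$. Throughout, $T$ is larger than a constant and $\Delta$ is smaller than a constant. Lebesgue measure is written $|\cdot|$.

### B. Optimality of Afriat's Test

**Theorem II.1.** *If $\sigma=0$, then*
$$\Delta_T\asymp T^{-2/(m+1)},\qquad L_T(\Delta)\asymp\min\Big\{T,\ \frac1\Delta+\frac1{T\Delta^{m+1}}\Big\}.$$
*Both rates are attained by stopping at the first time at which the data violate GARP. This rule never raises a false alarm.*

The proof is in Appendices A and G. It starts from the following property of the sets
$$E(e,b)=\{z\in Z:e\cdot g(z)\le b\},\qquad \|e\|=1,\quad b\in\mathbb R.$$

**Lemma II.1.** *Let $z$ and $\tilde z=z+\ell(e,b)$ lie in $Z$, with $\ell>0$. If $u(x(\tilde z))\ge u(x(z))$, then $\tilde z\in E(e,b)$. In particular, $z\in E(e,b)$ implies $\tilde z\in E(e,b)$.*

*Proof.* By (2), $I\le p(r)\cdot x(\tilde z)=I+\ell(b-e\cdot g(\tilde z))$. If $z\in E(e,b)$, then $x(z)$ is affordable at $\tilde z$, so the hypothesis holds. ∎

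## III. Utility Change Point Detection in Noise

### A. Main Result

**Theorem III.1.** *Let $\sigma>0$ and $\eta=T^{-1/(m+3)}$. Then*
$$\Delta_T\asymp T^{-\frac{3m+5}{2(m+2)(m+3)}},\qquad L_T(\Delta)\asymp\min\Big\{T,\ \frac1{\Delta^2}\Big[1+\Big(\frac\eta\Delta\Big)^{2m+2}\Big]\Big\}.\tag{4}$$
*The lower bounds hold even if $\mu$ is uniform and both utilities are continuous, monotone and concave.*

The threshold is $T^{-11/40}$ for two goods and $T^{-7/30}$ for three. The upper bounds are proved in Appendix D and the lower bounds in Appendices E–G.

### B. Regularity Implied by Utility Maximization

The next lemma takes the place of a smoothness assumption. For most $z$, a bundle that is at least as good as $x(z)$, and far from it, must be more expensive at all nearby prices. The proof is in Appendix B.

**Lemma III.1.** *For every demand and every $\varepsilon\in(0,1/2]$, there is a Borel function $G\ge0$ with $\|G\|_1\le C\varepsilon$ and the following property. If $u(\zeta)\ge u(x(z))$ and $\|\bar r-r\|\le\varepsilon$, then*
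$$\|\zeta_--g(z)\|\le\varepsilon^{-1}p(\bar r)\cdot(\zeta-x(z))+G(z).\tag{5}$$

Of any two responses, one is weakly preferred to the other. Hence, if $r$ and $\tilde r$ are both within $\varepsilon$ of $\bar r$,
$$\|g(z)-g(\tilde z)\|\le\varepsilon^{-1}\big|p(\bar r)\cdot(x(z)-x(\tilde z))\big|+G(z)+G(\tilde z).\tag{6}$$

This suggests grouping observations by the cost of the response at a reference price. That cost depends on the unknown demand, so we estimate it.

Let $\hat g:Z\to\mathbb R^d$ be Borel with $\|\hat g\|\le2$, and let $0<a\le\varepsilon\le1/2$. Divide $[1,2]^d$ into $O(a^{-d})$ cubes of diameter at most $a$. Put two points of $Z$ in the same cell if their prices lie in the same cube, with centre $\bar r$, and they give the same value of
$$\big\lfloor\varepsilon^{-2}\big(I+(\bar r-r)\cdot\hat g(z)\big)\big\rfloor.$$
Call this partition $\mathcal P(\hat g,a,\varepsilon)$. Let $\Pi$ denote conditional expectation on its cells under $\mu$.

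**Lemma III.2.** *The partition has $K\le Ca^{-d}\varepsilon^{-2}$ cells, and every demand satisfies*
$$\|g-\Pi g\|_1\le C\varepsilon+2(a/\varepsilon)\|g-\hat g\|_1.\tag{7}$$

For $a=\varepsilon/4$, the error of $\hat g$ is halved in (7). Iterating gives a preliminary estimate of the demand.

**Lemma III.3.** *From $n$ noisy observations of one demand, one can construct $\hat g$ with $\|\hat g\|\le2$ and $\mathbf E\|\hat g-g\|_1\le Cn^{-1/(m+3)}$.*

Both lemmas are proved in Appendix C.

### C. Detection Algorithm

The input is a lower bound $\Delta$ on the size of the change. For testing, take $\Delta$ to be a large constant times the rate in (4).

Let $n=\lfloor T/12\rfloor$. Fix disjoint sets of $n$ times: $J$, $J_0$ and $J_0^*$ among $t\le T/4$, and $J_1$ and $J_1^*$ among $t>3T/4$. Let $c_1$ be a small constant.

**Algorithm 1.**

1. Compute $\hat g$ from $J$ by Lemma III.3.
2. Form $\mathcal P(\hat g,a,\varepsilon)$ with $\varepsilon=c_1\Delta$ and $a=c_1\varepsilon\min\{1,\Delta/\eta\}$.
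3. For each cell $A$ with $|A|>0$, put
$$\hat D_A=\frac1n\sum_{t\in J_1}1_A(z_t)(y_t)_--\frac1n\sum_{t\in J_0}1_A(z_t)(y_t)_-.$$
Set $W=\sum_A1_A\hat D_A/|A|$, $\ Y_t=W(z_t)\cdot(y_t)_-$ and $\Sigma^2=(4+\sigma^2)B\int_Z\|W\|^2dz$.
4. Let $\bar Y_i$ be the average of $Y_t$ over $J_i^*$. Declare a change if $\bar Y_1-\bar Y_0>4\Sigma/\sqrt n$.
5. Let $\hat\tau$ minimize $\sum_{T/4<t<j}\big(Y_t-(\bar Y_0+\bar Y_1)/2\big)$ over $T/4<j\le3T/4$.

Step 2 explains the exponent in (4). For $\Delta<\eta$, the cells must have thickness of order $\Delta^2$ in the budget, but their slope is known only to accuracy $\eta$. Their width in price is therefore of order $\Delta^2/\eta$, and their number is $K\asymp\Delta^{-2}(\eta/\Delta^2)^{m-1}$. The threshold solves $T\Delta^2\asymp\sqrt K$.

### D. Comparison with Informed Observers

**Corollary III.1.** *An observer who knows $x^0$ can detect every change of size at least $CT^{-2/(m+5)}$.*

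Since
$$\frac2{m+5}-\frac{3m+5}{2(m+2)(m+3)}=\frac{m^2-1}{2(m+2)(m+3)(m+5)}>0,$$
not knowing the pre-change demand costs a power of $T$ for every $m\ge2$.

When both demands are known, the worst-case localization error has the classical CUSUM order $\min\{T,\Delta^{-2}\}$. By Theorem III.1, an uninformed observer attains the order $\Delta^{-2}$ for detectable changes exactly when $\Delta$ is at least of order $T^{-1/(m+3)}$.

## IV. Linear Perturbations and Dimensionality

The exponents above tend to zero as $m$ grows. Under the change model of [1], this does not happen.

**Theorem IV.1.** *Suppose that the utility changes from $v(x)$ to $v(x)+\alpha\cdot x$. Here $v$ is nondecreasing and locally non-satiated, $\alpha\in\mathbb R^m_+\setminus\{0\}$, and both are unknown. If the size of the change is at least $\Delta$, then*
$$\max_i\int(x^1_i-x^0_i)\,d\mu\ge c\Delta^2.\tag{8}$$
*For this class of changes, $\Delta_T\le CT^{-1/4}$ and $L_T(\Delta)\le C\Delta^{-4}$. If $\sigma>0$ and $m\ge6$, then $\Delta_T\asymp T^{-1/4}$, even when $v$ is required to be concave.*

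The proof is in Appendix H. The procedure uses only coordinatewise sums of the responses.

## V. Conclusion

Utility maximization alone determines sharp rates for detecting and locating a change of preference. Without noise, Afriat's test is optimal. In noise, the cells on which demand should be averaged must themselves be learned, and this changes the exponent.

The results concern one change point and i.i.d. probes, with $m$ fixed. The noisy localization procedure uses a lower bound on the size of the change. We have not determined the sharp threshold for linear perturbations when $m\le5$.

## Appendix

### A. Upper Bounds in Theorem II.1

Let $E^0,E^1$ be the sets of Lemma II.1 for the two demands. For $|b|\le2$, put $S(e,b)=E^0(e,b)\setminus E^1(e,b)$. Let $de$ be surface measure on the unit sphere, or counting measure if $d=1$. Then
$$\iint|S(e,b)|\,db\,de=\int_Z\int(e\cdot D)_+\,de\,dz\ge c\Delta.$$
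By Lemma II.1, $S=S(e,b)$ meets every line parallel to $(e,b)$ in an interval. Integrating over these lines gives
$$|S\cap(S-\ell(e,b))|\ge|S|-C\ell.$$

Let $\mathcal V$ consist of the pairs $(z,\tilde z)$ for which $\tilde z=z+\ell(e,b)$, with $0<\ell\le\ell_0$, $|b|\le2$ and $z,\tilde z\in S(e,b)$. In these coordinates $d\tilde z=\ell^d\,d\ell\,db\,de$. Taking $\ell_0$ to be a small multiple of $\Delta$ gives
$$|\mathcal V|\ge\int_0^{\ell_0}\ell^d(c\Delta-C\ell)\,d\ell\ge c\Delta^{m+1}.$$
Every section of $\mathcal V$, in either variable, has volume at most $C\Delta^m$.

For $(z,\tilde z)\in\mathcal V$, the bundle $x^0(z)$ is affordable at $\tilde z$, while $x^1(\tilde z)$ costs strictly less than $I$ at the prices $p(r)$. Such a pair violates GARP.

Suppose that $\tau+k\le T+1$. Let $N$ count the pairs $s<\tau\le t<\tau+k$ with $(z_s,z_t)\in\mathcal V$. Terms with no common index are independent, so
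$$\mathbf EN\ge cTk\Delta^{m+1},\qquad\operatorname{Var}N\le(1+CT\Delta^m)\,\mathbf EN.$$
Let $\hat\tau$ be the time of the first violation, or $T+1$ if there is none. Then $\hat\tau\ge\tau$, and Chebyshev's inequality gives
$$\mathbb P(\hat\tau\ge\tau+k)\le\frac Ck\Big(\frac1{T\Delta^{m+1}}+\frac1\Delta\Big).$$
For larger $k$ the probability is zero. This proves the localization bound. Taking $k=T-\tau+1\ge T/4$ proves the detection bound. ∎

### B. Proof of Lemma III.1

We construct $G$ so that
$$p(\rho)\cdot(\zeta-x(z))\ge-\varepsilon G(z)\quad\text{whenever }u(\zeta)\ge u(x(z)),\ \|\rho-r\|\le2\varepsilon.\tag{9}$$
Minimizing the left side over $\|\rho-\bar r\|\le\varepsilon$ then gives (5).

Put $\ell=2\sqrt d\,\varepsilon$, and let $e$ range over the $2d$ signed coordinate vectors. Call $z$ *interior* if $z+\ell(e,b)\in Z$ for all these $e$ and all $|b|\le3$.

The remaining points have volume at most $C\varepsilon$, and there we set $G=8$. This suffices because $r_i\ge1$ and (2) give $p(\rho)\cdot\zeta\ge(1-2\varepsilon)I\ge I-4\varepsilon$, while $p(\rho)\cdot x(z)\le I+4\varepsilon$.

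For interior $z$, define
$$\beta_e(z)=\big|\{b\in[-3,3]:z\notin E(e,b),\ z+\ell(e,b)\in E(e,b)\}\big|.$$
Fix $b$. By Lemma II.1, the points $z$ satisfying these two conditions meet each line parallel to $(e,b)$ in a set of length at most $C\ell$. Fubini's theorem gives $\int\beta_e\,dz\le C\ell$.

Let $u(\zeta)\ge u(x(z))$, and write $p(r+\ell e)\cdot\zeta=I+\ell b_*$. If $b\in[-3,3]$ and $b>b_*$, then $\zeta$ is affordable at $z+\ell(e,b)$. By Lemma II.1, this point belongs to $E(e,b)$.

Since $E(e,b)$ is empty for $b<-2$, it follows that $b_*\ge-2$. It also follows that every $b$ with $b_*<b<e\cdot g(z)$ is counted in $\beta_e(z)$. Therefore
$$p(r+\ell e)\cdot(\zeta-x(z))=\ell(b_*-e\cdot g(z))\ge-\ell\beta_e(z).$$
The left side of (9) is affine in $\rho$, and the convex hull of the points $r+\ell e$ contains the ball of radius $2\varepsilon$ about $r$. So (9) holds with $G=2\sqrt d\sum_e\beta_e$. ∎

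### C. Proofs of Lemmas III.2 and III.3

The estimated cost $I+(\bar r-r)\cdot\hat g(z)$ lies in $[0,3]$, which gives the bound on $K$. For $z,\tilde z$ in one cell $A$,
$$|p(\bar r)\cdot(x(z)-x(\tilde z))|\le\varepsilon^2+a\|g(z)-\hat g(z)\|+a\|g(\tilde z)-\hat g(\tilde z)\|.$$
Also,
$$\int_A\|g-\Pi g\|\,d\mu\le\frac1{\mu(A)}\iint_{A\times A}\|g(z)-g(\tilde z)\|\,d\mu\,d\mu.$$
Insert (6) and sum over the cells to obtain (7).

For Lemma III.3, start with $\hat g_0=0$. At stage $j\ge1$, put $\varepsilon_j=2^{-1-j/(m+3)}$ and form $\mathcal P(\hat g_{j-1},\varepsilon_j/4,\varepsilon_j)$. This has $K_j\le C\varepsilon_j^{-(m+1)}$ cells. Take $2^j$ fresh observations. On each cell, let $\hat g_j$ be the average of the $(y_t)_-$ observed there, projected onto the ball of radius 2. Use zero if the cell receives no observation.

Condition on the earlier stages, and let $N_A$ be the number of observations in $A$. The expected distance between $\hat g_j$ and $\Pi g$ on $A$ is at most
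$$C\,\mathbf E(1+N_A)^{-1/2}\le C(2^j\mu(A))^{-1/2}.$$
By Cauchy–Schwarz, $\mathbf E\|\hat g_j-\Pi g\|_1\le C\sqrt{K_j/2^j}\le C\varepsilon_j$. With (7), this gives
$$\mathbf E\|\hat g_j-g\|_1\le C\varepsilon_j+\tfrac12\mathbf E\|\hat g_{j-1}-g\|_1.$$
Since $\varepsilon_{j-1}/\varepsilon_j\le2^{1/5}$, induction gives an error of $O(\varepsilon_j)$. Stop at the last stage for which there are enough observations. ∎

### D. Upper Bounds in Theorem III.1 and Proof of Corollary III.1

Put $L=\Delta^{-2}[1+(\eta/\Delta)^{2m+2}]$. We may assume that $T\ge C_1L$ for a large constant $C_1$. Otherwise the localization bound is trivial. Since $T=\eta^{-(m+3)}$, this assumption holds when $\Delta^{2m+4}\ge C\eta^{3m+5}$, which is the claimed detection range.

If there is no change, Step 4 raises an alarm with probability at most $1/8$, by Chebyshev's inequality conditional on $W$. Now suppose that the size is at least $\Delta$. We choose constants so that each exceptional event below has probability at most $1/100$.

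*The partition retains the change.* By Lemma III.3 and Markov's inequality, we may assume that $\|g^0-\hat g\|_1\le C\eta$. Applying (7) to both demands gives
$$\|D-\Pi D\|_1\le C\varepsilon+\frac{2a}\varepsilon\big(2\|g^0-\hat g\|_1+\|D\|_1\big)\le Cc_1\Delta+2c_1\|D\|_1.$$
For small $c_1$, it follows that $\|\Pi D\|_1\ge c\Delta$. Put $D_A=\int_AD\,d\mu$. Since $\sum_A|A|=1$,
$$S:=\sum_A\frac{\|D_A\|^2}{|A|}\ge\Big(\sum_A\|D_A\|\Big)^2\ge c\Delta^2.$$

*The scalar series has a shift in mean.* Condition on $W$. At the times not yet used, the $Y_t$ are independent and have variance at most $\Sigma^2$. Their mean jumps at $\tau$ by
$$\delta=\sum_A\hat D_A\cdot D_A/|A|.$$

Now condition only on the partition. Then $\delta$ is the difference of two averages of $W_*(z_t)\cdot(y_t)_-$, where $W_*=\sum_A1_AD_A/|A|$ and $\int\|W_*\|^2dz=S$. Hence $\mathbf E\delta=S$ and $\operatorname{Var}\delta\le CS/n$. Moreover $\mathbf E\|\hat D_A\|^2\le\|D_A\|^2+C|A|/n$, so $\mathbf E\Sigma^2\le C(S+K/n)$.

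Because $nS$ is large, we may assume that $\delta\ge S/2$ and $\Sigma^2\le C(S+K/n)$. Using $K\le C\Delta^{-(m+1)}\max\{1,\eta/\Delta\}^{m-1}$, we obtain
$$\frac{\Sigma^2}{\delta^2}\le C\Big(\frac1{\Delta^2}+\frac K{T\Delta^4}\Big)\le CL.\tag{10}$$

*Detection and localization.* By (10), $n\delta^2/\Sigma^2$ is large. We may therefore assume that each $\bar Y_i$ is within $\delta/4$ of its mean, and then Step 4 declares a change.

Given the $\bar Y_i$, the summands in Step 5 have mean at most $-\delta/4$ before $\tau$ and at least $\delta/4$ from $\tau$ onwards. So $|\hat\tau-\tau|\ge k$ requires an average of $j\ge k$ consecutive $Y_t$, starting at $\tau$ or ending at $\tau-1$, to deviate from its mean by at least $\delta/4$.

The Hájek–Rényi inequality [19] implies that independent centred variables $X_i$ with variance at most $\Sigma^2$ satisfy
$$\mathbb P\Big(\sup_{j\ge k}\frac{|X_1+\dots+X_j|}j\ge b\Big)\le\frac{2\Sigma^2}{kb^2}.$$
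The event in question thus has probability at most $CL/k$. This proves the upper bounds in (4).

If $x^0$ is known, take $\hat g=g^0$ and $a=c_1\varepsilon$. Then $K\le C\Delta^{-(m+1)}$, and the same proof applies with $L=\Delta^{-2}+T^{-1}\Delta^{-(m+5)}$. This proves Corollary III.1. ∎

### E. A Family of Utilities with Two Scales

In Appendices E–G, $\mu$ is uniform.

*1) From expenditure functions to utilities.* Let $\phi(r)=(8d)^{-1}\sum_i\log r_i$. Let $h(r,\nu)$ be smooth and compactly supported, with
$$|\partial_\nu h|\le\tfrac12,\qquad\|\nabla_rh\|,\ \|\nabla_r^2h\|\le\frac1{64d}.\tag{11}$$
The function $F(r,\nu)=\nu+\phi(r)+h(r,\nu)$ is concave in $r\in[1,2]^d$ and increasing in $\nu\in\mathbb R$. Let $V(r,\cdot)$ be its inverse in $\nu$, and set
$$g(z)=\nabla_rF(r,V(z)),\qquad x_m(z)=I-r\cdot g(z).$$
By (11), this bundle is nonnegative. It maximizes the continuous, strictly increasing utility
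$$U(\zeta)=\min_{\rho\in[1,2]^d}V(\rho,p(\rho)\cdot\zeta).$$
Indeed, $U\le V(z)$ on the budget set. Concavity of $F$ gives $p(\rho)\cdot x(z)\ge F(\rho,V(z))$ for all $\rho$, so $U(x(z))\ge V(z)$.

We have $\partial_IV\ge2/3$, and $\partial_I^2V$ is bounded. Thus $-e^{-\beta V}$ is concave in $I$ for large $\beta$. Then $-e^{-\beta U}$ is a minimum of concave functions, and is a concave utility with the same demand.

*2) The perturbations.* Let $\eta$ be small and $0<\varepsilon\le c\eta$. Place $\asymp\eta^{-(m+1)}$ disjoint boxes
$$R=(r_R,s_R)+[-\eta,\eta]^d\times[-\eta^2,\eta^2]$$
in $[1,2]^d\times[1,3/2]$. For $(j,n)\in\mathbb Z^d\times\mathbb Z$, the *slot* $(j,n)$ of $R$ is
$$(r_R,s_R)+\varepsilon(j+[0,1]^d)\times\varepsilon^2(n+[0,1]).$$
A *stack* consists of the slots $(j,n_0+i)$ with $0\le i<2^m$, where $2^m$ divides $n_0$. We use only the $M\asymp(\eta/\varepsilon)^{m+1}$ stacks contained in the concentric box of half the size of $R$.

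Let $\mathsf t_i=\pm1$ according as the binary digit sum of $i$ is even or odd. Give each stack $A$ a sign $\xi_A$, and call its $i$th slot *occupied* if $\mathsf t_i=\xi_A$.

Fix a smooth $\chi$ with compact support in $(-1,1)^m$ that equals 1 on $[-1/2,1/2]^m$. Fix a smooth nonzero $\psi$ with compact support in $(0,1)^m$. Each box is either *inactive*, with $h=0$, or *active*, with a parameter $\theta\in[-1,1]^d$ and
$$h=\kappa\eta\,\theta\cdot(r-r_R)\,\chi\Big(\frac{r-r_R}\eta,\frac{\nu-s_R}{\eta^2}\Big)+\kappa\varepsilon^2\sum_{(j,n)\text{ occupied}}\psi\Big(\frac{r-r_R}\varepsilon-j,\frac{\nu-s_R}{\varepsilon^2}-n\Big).\tag{12}$$
Outside the boxes, $h=0$. A small constant $\kappa$ ensures (11).

*3) The resulting demand.* On $Z$, use the volume-preserving coordinates $(r,s)$, where $s=I-\phi(r)$. The increasing map $\nu\mapsto s=\nu+h(r,\nu)$ preserves every box. So the demand on a box depends only on the parameters of that box.

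Define a smooth nonzero function $\Psi$, supported in $(0,1)^m$, by
$$\Psi(\rho,w+\kappa\psi(\rho,w))=\kappa\nabla_\rho\psi(\rho,w).$$
Put $\omega_\theta=\varepsilon^{-2}\big(s-s_R-\kappa\eta\,\theta\cdot(r-r_R)\big)$. Since $\chi=1$ on all the slots, inverting $s=\nu+h$ on an active box gives
$$g=g_\theta+\varepsilon\sum_{(j,n)\text{ occupied}}\Psi\Big(\frac{r-r_R}\varepsilon-j,\ \omega_\theta-n\Big).\tag{13}$$
Here $g_\theta$ is the demand obtained by omitting the sum in (12). For fixed $\theta$, the possible summands in (13) have disjoint supports of volume at most $\varepsilon^{m+1}$. On these supports, $g_\theta=\nabla\phi+\kappa\eta\theta$.

*4) The priors.* Independently for each box, make it active with probability $1/2$, draw $\theta$ uniformly, and draw three independent uniform sign arrays $\xi^1,\xi^2,\xi^3$. This defines three demands with the same active boxes and the same parameters $\theta$.

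Consider two of these demands. The fraction of stacks that are in active boxes and have different signs is an average of independent $[0,1]$-valued variables with mean $1/4$, one for each box. For small $\eta$, it exceeds $1/8$ with probability at least $7/8$. By (13), each such stack contributes at least $c\varepsilon^{m+2}$ to the distance between the demands. Hence
$$\text{the two demands are at distance at least }c\varepsilon\text{ with probability at least }7/8.\tag{14}$$

Divide time into three consecutive blocks, the second of length $k$. Block 1 uses $\xi^1$ and block 3 uses $\xi^3$. Let $\mathbb P_i$ be the law of the data, averaged over the prior, when block 2 uses $\xi^i$. Write TV for total variation distance.

**Lemma A.1.** *Let $i\in\{1,3\}$.*

*(a) If $\sigma=0$, then $\mathrm{TV}(\mathbb P_i,\mathbb P_2)\le CTk\varepsilon^{m+1}$.*

*(b) If $\sigma>0$ and $\eta=T^{-1/(m+3)}$, then $\mathrm{TV}(\mathbb P_i,\mathbb P_2)^2\le Ck\varepsilon^2(\varepsilon/\eta)^{2m+2}$.*

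### F. Proof of Lemma A.1

By symmetry, take $i=1$.

For (a), condition on the probes, the active boxes and the parameters $\theta$. Each sign affects a region of volume $O(\varepsilon^{m+1})$, and these regions are disjoint. The two conditional laws agree unless some region contains probes from both block 1 and block 2. That event has probability at most $CTk\varepsilon^{m+1}$.

The proof of (b) has four steps.

*Step 1: Reduction to one box.* Condition on which box, if any, contains each probe. The data in different boxes are then independent. Fix a box $R$ that receives $N_1,N_2,N_3$ probes from the three blocks, and put $N=N_1+N_2+N_3$.

As reference law, use the law of these observations under the demand $x^*$ given by $h=0$. Under $\mathbb P_i$ their density is $(1+q_i)/2$, where $q_i$ is the density given that $R$ is active. Both densities are at least $1/2$. Their squared Hellinger distance is therefore at most $\|q_1-q_2\|_{L^2}^2$, with the norm taken under the reference law.

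Write $f_{\theta,\xi}=(x_{\theta,\xi}-x^*)/\sigma$, so that $\|f_{\theta,\xi}\|\le C\eta$ pointwise. The inner product of two one-observation likelihood ratios is
$$\Lambda=\frac1{|R|}\int_R\exp\big(f_{\theta,\xi}\cdot f_{\tilde\theta,\tilde\xi}\big)\,dz\le e^{C\eta^2}.$$
Let $\mathcal L_1,\mathcal L_2,\mathcal L_3$ be the likelihood ratios of the three blocks at $(\theta,\xi)$. Then
$$q_1-q_2=\mathbf E_{\theta,\xi}\big[\mathcal L_1\,(\mathcal L_2-\mathbf E_\xi\mathcal L_2)\,\mathbf E_\xi\mathcal L_3\big].$$

Let $(\tilde\theta,\tilde\xi)$ be an independent copy of $(\theta,\xi)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm under uniform $(\xi,\tilde\xi)$. The operator $Q=(1-\mathbf E_\xi)(1-\mathbf E_{\tilde\xi})$ is an orthogonal projection. Squaring and integrating gives
$$\|q_1-q_2\|_{L^2}^2=\mathbf E_{\theta,\tilde\theta}\big[\langle Q\Lambda^{N_1},Q\Lambda^{N_2}\rangle\ \mathbf E_{\xi,\tilde\xi}\Lambda^{N_3}\big].\tag{15}$$

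Let $\partial_A$ denote half the difference between the values at $\xi_A=1$ and $\xi_A=-1$. Define $\tilde\partial_{\tilde A}$ in the same way for $\tilde\xi$. Expanding in products of signs shows that, for every function $X$ of $(\xi,\tilde\xi)$,
$$\|QX\|_2^2\le\sum_{A,\tilde A}\|\partial_A\tilde\partial_{\tilde A}X\|_2^2.\tag{16}$$

*Step 2: Cancellation between different slopes.* Put $\lambda=\kappa\eta(\theta-\tilde\theta)/\varepsilon$. We claim that
$$\sum_{A,\tilde A}|\partial_A\tilde\partial_{\tilde A}\Lambda|^2\le\frac{C\varepsilon^4}M(1+\|\lambda\|)^{1-2m}.\tag{17}$$

Let $P_r$ be the linear map $v\mapsto\sigma^{-1}(v,-r\cdot v)$. By (13), $f_{\theta,\xi}$ is the sum of $a=P_r(g_\theta-\nabla\phi)$ and one term $b=\varepsilon P_r\Psi$ for each occupied slot. Use tildes for the second copy. Since the supports are disjoint,
$$\partial_A\tilde\partial_{\tilde A}\Lambda=\frac1{4|R|}\sum_{i,\tilde\imath}\mathsf t_i\mathsf t_{\tilde\imath}\int_R\Gamma_{i\tilde\imath}\,dz,\tag{18}$$
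where
$$\Gamma_{i\tilde\imath}=e^{(a+b)\cdot(\tilde a+\tilde b)}-e^{(a+b)\cdot\tilde a}-e^{a\cdot(\tilde a+\tilde b)}+e^{a\cdot\tilde a}.$$
Here $b$ belongs to the $i$th slot $(j,n)$ of $A$, and $\tilde b$ belongs to the $\tilde\imath$th slot $(\tilde\jmath,\tilde n)$ of $\tilde A$.

The function $\Gamma_{i\tilde\imath}$ vanishes unless both $b$ and $\tilde b$ are nonzero. In that case $j=\tilde\jmath$, $a=\kappa\eta P_r\theta$ and $\tilde a=\kappa\eta P_r\tilde\theta$. Also,
$$\Gamma_{i\tilde\imath}=\int_0^1\!\!\int_0^1\partial_\beta\partial_\gamma\, e^{(a+\beta b)\cdot(\tilde a+\gamma\tilde b)}\,d\beta\,d\gamma,$$
and every term of the integrand contains a factor $b$ and a factor $\tilde b$. With $\rho=(r-r_R)/\varepsilon-j$, we can therefore write
$$\Gamma_{i\tilde\imath}=\varepsilon^2H(\rho,\ \omega_\theta-n,\ \omega_{\tilde\theta}-\tilde n).$$
The function $H$ is smooth, is supported in $(0,1)^{d+2}$, and does not depend on $n$ or $\tilde n$. Its derivatives of order at most $m$ are bounded by $C$, uniformly in $j,\theta,\tilde\theta,\varepsilon,\eta$.

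Since $\omega_{\tilde\theta}=\omega_\theta+\lambda\cdot(\rho+j)$,
$$\int_R\Gamma_{i\tilde\imath}\,dz=\varepsilon^{m+3}\,\Phi(n-\tilde n+\lambda\cdot j),\qquad\Phi(y)=\iint H(\rho,w,w+\lambda\cdot\rho+y)\,d\rho\,dw.$$
The support of $\Phi$ lies in an interval of length $C(1+\|\lambda\|)$. So for each $A$, the expression (18) is nonzero for at most $C(1+\|\lambda\|)$ stacks $\tilde A$.

Next, $|\Phi^{(m)}|\le C(1+\|\lambda\|)^{-m}$. For $\|\lambda\|\le1$, differentiate directly. For $\|\lambda\|>1$, first translate $\rho$ to obtain
$$\Phi(y)=\iint H\big(\rho-y\lambda/\|\lambda\|^2,\ w,\ w+\lambda\cdot\rho\big)\,d\rho\,dw,$$
and then differentiate.

Prouhet's identity $\sum_{i<2^m}\mathsf t_iX^i=\prod_{l<m}(1-X^{2^l})$ shows that $\sum_i\mathsf t_i\Phi(y+i)$ is an $m$-fold finite difference of $\Phi$. It is therefore bounded by $C\sup|\Phi^{(m)}|$. As $|R|\asymp M\varepsilon^{m+1}$, we get
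$$|\partial_A\tilde\partial_{\tilde A}\Lambda|\le C\varepsilon^2M^{-1}(1+\|\lambda\|)^{-m}.$$
Summing the squares proves (17).

*Step 3: Powers of $\Lambda$.* Flipping one sign changes $f$ by $O(\varepsilon)$ on a fraction $O(1/M)$ of $R$. Hence $|\partial_A\Lambda|$ and $|\tilde\partial_{\tilde A}\Lambda|$ are at most $C\varepsilon\eta/M$.

Interpolate $\Lambda$ bilinearly in the two signs $\xi_A,\tilde\xi_{\tilde A}$ and apply the chain rule. For every integer $l\ge0$, this gives
$$|\partial_A\tilde\partial_{\tilde A}\Lambda^l|\le e^{Cl\eta^2}\Big(l\,|\partial_A\tilde\partial_{\tilde A}\Lambda|+\frac{Cl^2\varepsilon^2\eta^2}{M^2}\Big).$$
Using $l\eta^2\le e^{l\eta^2}$, (16) and (17), we obtain
$$\|Q\Lambda^l\|_2^2\le Cl^2e^{Cl\eta^2}\,\frac{\varepsilon^4}M\Big[(1+\|\lambda\|)^{1-2m}+\frac1M\Big].$$

The density of $\lambda$ is at most $C(\varepsilon/\eta)^d$, and $2m-1>d$. So the bracket has expectation at most $C(\varepsilon/\eta)^{m-1}$. Cauchy–Schwarz in (15) now gives
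$$\|q_1-q_2\|_{L^2}^2\le CN_1N_2\,e^{CN\eta^2}\,\varepsilon^4(\varepsilon/\eta)^{2m}.$$

*Step 4: Summing over boxes.* The counts $N_1,N_2,N_3$ are independent binomial variables with success probability $|R|\asymp\eta^{m+1}$. The choice of $\eta$ gives $T|R|\eta^2\le C$. Hence
$$\mathbf E\big[N_1N_2e^{CN\eta^2}\big]\le CTk|R|^2\big(1+C|R|\eta^2\big)^T\le CTk\eta^{2m+2}.$$
The squared Hellinger distance is subadditive over independent components and dominates $\mathrm{TV}^2$. The assignment of probes to boxes has the same law under $\mathbb P_1$ and $\mathbb P_2$. Summing over the $O(\eta^{-(m+1)})$ boxes gives
$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)^2\le CTk\eta^{m+1}\varepsilon^4(\varepsilon/\eta)^{2m}=Ck\varepsilon^2(\varepsilon/\eta)^{2m+2}.\qquad∎$$

### G. Lower Bounds in Theorems II.1 and III.1

Take $\varepsilon=C\Delta$, so that (14) gives size at least $\Delta$ with probability at least $7/8$. Let $\eta$ be a small constant if $\sigma=0$, and let $\eta=T^{-1/(m+3)}$ if $\sigma>0$. The construction is available when $\Delta\le c\eta$. For large $T$, this range includes both claimed thresholds.

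*Detection.* Let block 2 begin at $\lfloor T/2\rfloor$, and let block 3 be empty. Then $\mathbb P_1$ is a mixture of models with no change, and $\mathbb P_2$ is a mixture of models with one change. A test as in Definition II.1 errs with probability at most $1/4$ under each. This forces $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\ge1/2$.

By Lemma A.1, we must have $T^2\Delta^{m+1}\ge c$ if $\sigma=0$, and $\Delta^{2m+4}\ge c\eta^{3m+5}$ if $\sigma>0$. These are the claimed thresholds.

*Localization.* Suppose that $L_T(\Delta)\le T/8$, since otherwise there is nothing to prove. Let block 2 begin at $\lfloor T/2\rfloor$ and have length $k=2L_T(\Delta)$. Under $\mathbb P_1$ and $\mathbb P_3$ there is a single change, and the two change points are $k$ apart. The estimator distinguishes these mixtures with error at most $1/4$ under each, so $\mathrm{TV}(\mathbb P_1,\mathbb P_3)\ge1/2$.

For $\Delta\le c\eta$, Lemma A.1 and the triangle inequality give
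$$k\ge\frac c{T\Delta^{m+1}}\quad(\sigma=0),\qquad k\ge\frac c{\Delta^2}\Big(\frac\eta\Delta\Big)^{2m+2}\quad(\sigma>0).\tag{19}$$

For the remaining terms, use the same two change points with fixed utilities.

If $\sigma=0$, take $\beta x_1+x_m$ with $\beta=3/2$ and $\beta=3/2+\Delta$. The demands differ on a set of volume $\Delta$, and there by at least 1. The total variation distance is at most $k\Delta$, so $k\ge c/\Delta$.

If $\sigma>0$, take $x_1^\beta x_m^{1-\beta}$ with $\beta=1/2$ and $\beta=1/2+\Delta$. The distance between the demands lies in $[\Delta,3\Delta]$ everywhere. The Kullback–Leibler divergence is at most $Ck\Delta^2$, so $k\ge c/\Delta^2$ by Pinsker's inequality.

When $\Delta>c\eta$, these two bounds imply (19) with a smaller constant. This completes both proofs. ∎

### H. Proof of Theorem IV.1

*Upper bounds.* Put $\beta(z)=\alpha\cdot(x^1(z)-x^0(z))/\sum_i\alpha_i$. Optimality of the two responses on the same budget gives $v(x^0(z))\ge v(x^1(z))$ and $\beta(z)\ge0$.

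Let $\zeta=x^0(z)+\beta(z)(1,\dots,1)$. Then $v(\zeta)\ge v(x^1(z))$ and $\alpha\cdot\zeta=\alpha\cdot x^1(z)$. So $\zeta$ is at least as good as $x^1(z)$ for the post-change utility. Applying (5) to $x^1$ with $\bar r=r$ gives
$$\|D(z)\|\le C\beta(z)/\varepsilon+G(z).$$
Integrate, and take $\varepsilon$ to be a small multiple of $\Delta$. This gives $\int\beta\,d\mu\ge c\Delta^2$. Since $\int\beta\,d\mu$ is a weighted average of the coordinate shifts, (8) follows.

Suppose that $T\Delta^4\ge C$, since otherwise the localization bound is trivial. Choose the coordinate whose empirical mean increases most from $J_0$ to $J_1$. With probability at least $99/100$, its true increase is at least $c\Delta^2$. Run Steps 4 and 5 of Algorithm 1 on this coordinate of $y_t$, with $\Sigma^2=4+\sigma^2$. The last part of Appendix D applies with $L=\Delta^{-4}$.

*Lower bound.* Let $m\ge6$, and let $\mu$ be uniform. On $\Omega=[1/2,2]\times[1,2]^{d-1}$, define
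$$\varphi_\xi(\rho)=\frac1{8d}\Big(\rho_1+\sum_{i\ge2}\log\rho_i\Big)-\varepsilon^2\rho_1^2+\kappa\varepsilon^2\rho_1\sum_j\xi_j\,\psi_0\Big(\frac{(\rho_2,\dots,\rho_d)}\varepsilon-j\Big).$$
Here $\psi_0$ is smooth and nonzero, with compact support in $(0,1)^{d-1}$. The sum runs over the $\asymp\varepsilon^{-(d-1)}$ grid cubes in $[1,2]^{d-1}$, and the $\xi_j$ are independent uniform signs.

The Hessian of $\varphi_\xi$ has first diagonal entry $-2\varepsilon^2$. The other entries of its first row are $O(\kappa\varepsilon)$, and the remaining block is at most $-c$ times the identity. For small $\kappa$ and $\varepsilon$, the function is therefore concave, and its partial derivatives lie in $[0,1/(4d)]$. Put
$$v(x)=x_m+\min_{\rho\in\Omega}\{\rho\cdot x_--\varphi_\xi(\rho)\},\qquad\alpha=(\tfrac12,0,\dots,0).$$

The function $v$ is concave and increasing. On a budget set, $v\le I-\varphi_\xi(r)$. Equality holds at the bundle that spends the budget and has $g^0=\nabla\varphi_\xi(r)$. In the same way, $g^1=\nabla\varphi_\xi(r_1-\frac12,r_2,\dots,r_d)$ is a post-change demand. Comparing coordinates $2,\dots,d$ shows that the size of the change is at least $c\varepsilon$ for every $\xi$.

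As null model, take the unchanged demand $x^*$ generated by the first term of $\varphi_\xi$. At each time, the normalized mean difference $(x-x^*)/\sigma$ has the form $f^t_\xi=a^t+\sum_j\xi_jb^t_j$. Here $\|a^t\|\le C\varepsilon^2$ and $\|b^t_j\|\le C\varepsilon$, and the $b_j^t$ have disjoint supports of volume at most $\varepsilon^{d-1}$. The chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbf E_{\xi,\tilde\xi}\prod_t\int e^{f^t_\xi\cdot f^t_{\tilde\xi}}\,dz\le e^{CT\varepsilon^4}\,\mathbf E\exp\Big(\sum_jX_j\Big),$$
where
$$X_j=\sum_t\int\big[(\xi_j+\tilde\xi_j)\,a^t\cdot b^t_j+\xi_j\tilde\xi_j\|b^t_j\|^2\big]\,dz.$$
The $X_j$ are independent, centred and bounded by $CT\varepsilon^{d+1}$. Hoeffding's lemma gives
$$1+\chi^2\le\exp\big(CT\varepsilon^4+CT^2\varepsilon^{m+2}\big).$$
Since $m\ge6$, taking $\varepsilon$ to be a small multiple of $T^{-1/4}$ makes the total variation distance less than $1/2$. Hence $\Delta_T\ge cT^{-1/4}$. ∎
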